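# Distributed Minimization of Smooth Partially Separable Functions Beyond the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed method is given for minimizing a known convex function with bounded domain plus $m$ smooth convex elements, each depending on at most $d$ variables. For elements with Lipschitz gradients it reaches accuracy $\epsilon$ in $\tilde O(\epsilon^{-1/3})$ iterations, against $O(\epsilon^{-1/2})$ for accelerated methods. The bound is polynomial in $d$ and has no explicit dependence on $m$ or on the number of variables. Each element is evaluated only $\mathrm{poly}(d,\log(1/\epsilon))$ times in the whole run. More generally, if the $p$-th derivatives are Lipschitz, then $C$ computers making $\tau$ evaluations each per iteration need $\tilde O(m/(C\tau)+\epsilon^{-1/(p+2)})$ iterations. Both terms are necessary for all randomized methods, up to logarithmic factors, already when $d$ is logarithmic.

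## 1 Introduction

Large convex models are usually assembled from many small pieces. When the pieces are spread over a cluster, two costs matter: how often each piece is evaluated, and how often the computers must synchronize. We ask how small these costs can be for the problem

$$\min_{x\in\mathbf R^N}\Big[F(x):=\sum_{J\in\mathcal J}f_J(x)+\Omega(x)\Big].\tag{1}$$

Each of the $m=|\mathcal J|$ *elements* $f_J$ is smooth and convex, depends on at most $d$ variables, and is available through an oracle. The convex function $\Omega$ is known.

Mareček, Richtárik and Takáč [1] analysed block coordinate descent for (1) on $C$ computers making $\tau$ updates each per iteration. They proved an $O(1/\epsilon)$ bound, with a speed-up in $C\tau$ that saturates at a level set by the degree of separability. Acceleration improves this to $O(1/\sqrt\epsilon)$ [3, 4]. In these results, separability affects only the constant. We show that small elements also improve the exponent, and we determine by how much.

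### 1.1 Contributions

Let $L_J$ be the Lipschitz constant of the $p$-th derivative of element $J$, and let $D_J$ be the diameter of the range of its variables. Put

$$M:=\sum_J L_JD_J^{p+1}.$$

For $p=1$, the accelerated gradient method in the seminorm induced by the elements needs $O(\sqrt{M/\epsilon})$ iterations.

1. **Iteration complexity.** Our method is deterministic and needs $\tilde O(d^{5/2}(M/\epsilon)^{1/(p+2)})$ iterations (Theorem 6). For $p=1$ it uses only values and gradients, and its error after $k$ iterations is of order $M/k^3$, up to powers of $d$ and logarithms.

2. **Nearly linear work.** In the same run, every element is evaluated only $\tilde O(d^3)$ times.

3. **Speed-up.** On $C$ computers with $\tau$ evaluations each, the two costs add. Up to powers of $d$ and logarithms, the number of iterations is
$$\frac{m}{C\tau}+\Big(\frac M\epsilon\Big)^{1/(p+2)},\tag{2}$$
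however the elements overlap (Corollary 7).

4. **Optimality.** No randomized method improves either term of (2) by more than logarithmic factors (Section 6). This holds even if $d$ is logarithmic, $\Omega$ is block separable, and each element meets at most two blocks.

These are oracle bounds. As in bundle methods and Benders decomposition, a coordinator solves an explicit convex master problem between iterations, and its arithmetic is not counted. The elements must also be evaluable individually.

### 1.2 Related work

**Coordinate and finite-sum methods.** Partial separability entered the analysis of parallel coordinate descent in [2]; distributed and accelerated versions appear in [1, 3, 4]. The familiar lower bounds do not exclude our result. They restrict the iterates to certain linear spans, or use elements of high dimension [5, 6, 7].

**Small elements.** Building a separate model of each element goes back to Griewank and Toint [8]. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [9]. They minimize a sum of Lipschitz elements with $\tilde O(md\log(1/\epsilon))$ subgradient evaluations, made sequentially. They also discuss interior-point methods, which take $\tilde O(\sqrt{md})$ steps. We take from [9] the idea of centring an outer model by the entropic barrier [15] and querying an element only when its inner approximation is inadequate. Our contribution is to combine such lazy evaluation with an optimal number of iterations that does not grow with $m$.

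**Rates beyond $1/k^2$.** The quasi-Newton method of [10] improves on $1/k^2$ when the Hessian is Lipschitz and $k$ exceeds the full dimension. Accelerated tensor methods in the $\ell_{p+1}$ geometry natural to (1) have exponent $p+1$ [11], one less than ours. Euclidean tensor methods have exponent $(3p+1)/2$ [12, 13], but their constant can exceed $M$ by a factor $m^{(p-1)/2}$.

**Borrowed tools.** Lemma 2(a) is a contracting-point estimate in the spirit of [14]. Lemma 3 is a Pythagorean inequality [16]. The dyadic argument in Lemma 4 is that of Rademacher and Menshov, also used for lazy updates in interior-point methods [17]. Doubling the weights of troublesome terms goes back to Clarkson [18]. The lower bound uses the round-by-round coupling of [19, 20] and the polynomial designs of [21].

## 2 Notation and assumptions

**Assumption 1 (Elements).** Fix an integer $p\ge1$. Each element has the form $f_J(x)=\tilde\phi_J(A_Jx)$, where $A_J\in\mathbf R^{d\times N}$ is known. The function $\tilde\phi_J:\mathbf R^d\to\mathbf R$ is convex, and its $p$-th derivative is $L_J$-Lipschitz in the Euclidean operator norm, with $L_J>0$ known.

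**Assumption 2 (Known part).** The function $\Omega$ is known, proper, closed and convex, with bounded domain. The set $A_J\,\mathrm{dom}\,\Omega$ has diameter at most a known $D_J>0$.

In the partially separable case, $A_J$ selects coordinates. The upper bounds do not need $\Omega$ to be separable. We fix a minimizer $x^*$ and write $F^*=F(x^*)$.

**Iterations.** An *evaluation* returns the value and the derivatives up to order $p$ of one $\tilde\phi_J$ at one point. An *iteration* is a batch of evaluations chosen from the answers to earlier batches.

**Normalization.** Let $B$ be the unit ball of $\mathbf R^d$. Pick $x_0\in\mathrm{dom}\,\Omega$ and put $x_J:=A_J(x-x_0)/D_J$. For $x,x'\in\mathrm{dom}\,\Omega$ we have $x_J\in B$ and $\|x_J-x'_J\|\le1$.

Evaluate all elements at $x_0$, move their tangents there into $\Omega$, and divide $F$ and $\epsilon$ by $M$. The objective becomes

$$F(x)=\Omega(x)+\sum_Jw_J\phi_J(x_J),\qquad w_J=L_JD_J^{p+1}/M,\qquad \sum_Jw_J=1,$$

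where $\phi_J\ge0$ is convex with a $1$-Lipschitz $p$-th derivative. We use this form in Sections 3 and 4, with $0<\epsilon\le1$.

Let $\Lambda$ be $2$ plus the largest value on $2B$ of the order-$p$ Taylor polynomials of the $\phi_J$ at $0$. Then $0\le\phi_J\le\Lambda$ on $2B$. For $p=1$ we have $\Lambda=2$. In general, $\Lambda$ enters the bounds only through its logarithm.

**Norms and divergences.** For a symmetric convex body $S$, let $\|\cdot\|_S$ be the norm with unit ball $S$. Sums of sets are Minkowski sums. For probability densities we write $\mathrm{KL}$ for relative entropy and $\mathrm{Hel}(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_{L^2}$. For every event $E$,

$$\big(\sqrt{\pi(E)}-\sqrt{\pi'(E)}\big)^2\le\mathrm{Hel}^2(\pi,\pi')\le\mathrm{KL}(\pi'\|\pi).$$

For a positive definite matrix $\Sigma$, define the cross-polytope

$$Q(\Sigma):=\{\Sigma^{1/2}\xi:\|\xi\|_1\le 1/20\}.$$

## 3 Distributed lazy cutting-plane method

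The method runs in epochs, each of which halves a bound $G$ on the error. An epoch starts from an *anchor* $y$, computes $T$ trial points from a lower model, and averages them with the anchor.

For each element, the model will be verified to be accurate at all but a few trial points. These few points move the average by about $1/T$, and smoothness bounds the resulting error by about $T^{-(p+1)}$.

The additional factor $1/T$ comes from the anchor. Being itself an average of well-centred points, it carries for each element a body $S_J$ on which that element is nearly affine. We show that, except for a fraction of about $1/T$ of the elements, the displacement stays inside $S_J$.

**Parameters.** Let $\mathcal L=\log(2d\Lambda/\epsilon)$, $\eta=1/32$, $c_0=10^{-6}$ and $q=\lceil c_1\mathcal L\rceil$. Set

$$H=9d\log\frac{2\Lambda}{\eta\epsilon},\qquad K=2\cdot10^5\sqrt d\,H,\qquad R=\Big(\frac{288q^2K}{\eta\epsilon}\Big)^{1/(p+2)},$$

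$$b_0=1+\Big\lceil\frac{8dq^2H}{c_0\eta}\Big\rceil,\qquad b=b_0\Big\lceil\log_2\frac{\Lambda H}{\eta\epsilon}\Big\rceil,\qquad T=\Big\lceil\frac{bR}\eta\Big\rceil .$$

Since $T$ is bounded by a polynomial in $q$, $d$, $\mathcal L$ and $1/\epsilon$, we can fix the absolute constant $c_1$ so that $T\le2^q$.

> **Algorithm 1**
>
> 1. Choose $y\in\arg\min\Omega$. Set $X\leftarrow\mathrm{dom}\,\Omega$, $G\leftarrow\Lambda$, and $S_J\leftarrow B$, $\hat\phi_J\leftarrow0$ for all $J$.
> 2. If $G\le\epsilon$, return $y$.
> 3. Set $X\leftarrow X\cap\{x:\sum_Jw_J\|x_J-y_J\|_{S_J}\le K\}$, $\gamma\leftarrow\eta G/K$, and $\delta_J\leftarrow\delta_0:=\eta G/H$ for all $J$. Delete all certificates.
> 4. Evaluate every element at $y_J$ and add the cuts (3) to its model.
> 5. For $t=0,\dots,T-1$:
>    - Minimize (4), obtaining $z_t$ and densities $\pi_{J,t}$.
>    - In parallel, *call* every element that has $\delta_J<\Lambda$ and no valid certificate.
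>    - Double $\delta_J$ after every $b_0$-th call of $J$ in this epoch.
> 6. Set $y\leftarrow\eta y+\frac{1-\eta}T\sum_tz_t$, $\;S_J\leftarrow\frac{1-\eta}T\sum_{t\text{ good for }J}Q_{J,t}$, and $G\leftarrow G/2$. Go to Step 2.

We now define the terms used. A subscript $t$ refers to the moment at which the $t$-th master problem of the epoch is solved, and $z_{J,t}:=(z_t)_J$.

**Models.** Adding a cut means replacing $\hat\phi_J$ by its maximum with an affine function that minorizes $\phi_J$ on $2B$. Thus $0\le\hat\phi_J\le\phi_J$ on $2B$, and the models only increase. We write $\hat F(x)=\Omega(x)+\sum_Jw_J\hat\phi_J(x_J)$.

Let $\mathcal T$ be the order-$p$ Taylor polynomial of $\phi_J$ at $y_J$. Step 4 adds the cuts

$$c_u(v)=\mathcal T(u)+\langle\nabla\mathcal T(u),v-u\rangle-4\|u-y_J\|^p,\qquad u\in B,\ \|u-y_J\|\le1.\tag{3}$$

Taylor's theorem bounds both $|\mathcal T(u)-\phi_J(u)|$ and $\|\nabla\mathcal T(u)-\nabla\phi_J(u)\|$ by $\|u-y_J\|^p$. Also $\|v-u\|\le3$ on $2B$. Hence, on $2B$, the cut $c_u$ lies below the tangent of $\phi_J$ at $u$, by at most $8\|u-y_J\|^p$.

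**Master problem.** Let $\upsilon$ be the uniform density on $2B$. Let $h$ be the Huber function, equal to $r^2/(2R)$ for $|r|\le R$ and to $|r|-R/2$ otherwise. The coordinator minimizes

$$\mathcal M_t(x,\pi)=\Omega(x)+\sum_Jw_J\Big[\int\hat\phi_{J,t}\,d\pi_J+\delta_{J,t}\mathrm{KL}(\pi_J\|\upsilon)+\gamma h\big(\|x_J-y_J\|_{S_J}\big)\Big]\tag{4}$$

over $x\in X$ and densities $\pi_J$ on $2B$ with mean $x_J$. Let $V_t$ be the minimum. It is nondecreasing in $t$.

This is a finite-dimensional convex problem. By exponential-family duality [22, Section 3], for a prescribed mean in the interior of $2B$, the first two terms in brackets are minimized by a density proportional to $\exp(-(\hat\phi_{J,t}-\langle g,\cdot\rangle)/\delta_{J,t})$. Their minimum is a differentiable convex function of the mean, with gradient $g$. In particular, (4) has a minimizer, and

$$\pi_{J,t}\propto\exp\big(-(\hat\phi_{J,t}-\ell_{J,t})/\delta_{J,t}\big)\ \text{ on }2B,\qquad \min_{2B}(\hat\phi_{J,t}-\ell_{J,t})=0,\tag{5}$$

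for an affine function $\ell_{J,t}$. This density is log-concave with mean $z_{J,t}$. Let $\Sigma_{J,t}$ be its covariance matrix.

**Calls and certificates.** A *call* at time $t$ evaluates $\phi_J$ at the $2d$ vertices of $z_{J,t}+2Q(\Sigma_{J,t})$. It discards any previous certificate of $J$.

- If $\phi_J\le\ell_{J,t}+9d\delta_{J,t}$ at all the vertices, the call *succeeds* and issues a certificate dated $t$.
- Otherwise it *fails*, and the tangent at a violating vertex is added as a cut.

A certificate dated $s$ is *valid* at time $t\ge s$ if

$$z_{J,t}-z_{J,s}\in Q(\Sigma_{J,s})\quad\text{and}\quad\Sigma_{J,t}\preceq256\,\Sigma_{J,s}.\tag{6}$$

Calls stop once $\delta_J\ge\Lambda$. Since $\delta_0\ge\eta\epsilon/H$, **each element is called at most $b$ times per epoch**.

**Good times.** A time $t$ is *bad* for $J$ if a call of $J$ fails at $t$, and *good* otherwise. At a good time with $\delta_{J,t}\ge\Lambda$, put $Q_{J,t}=B$. At any other good time there is a valid certificate, dated some $s\le t$, and we put $Q_{J,t}=Q(\Sigma_{J,s})$. In both cases,

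$$\tfrac12\big[\phi_J(z_{J,t}+v)+\phi_J(z_{J,t}-v)\big]\le\hat\phi_{J,t}(z_{J,t})+9d\delta_{J,t}\qquad(v\in Q_{J,t}).\tag{7}$$

In the first case this follows from $\phi_J\le\Lambda$ on $2B$. In the second, the points $z_{J,t}\pm v$ lie in the tested cross-polytope, where $\phi_J\le\ell_{J,s}+9d\delta_{J,s}$ by convexity. It remains to use $\ell_{J,s}(z_{J,t})\le\hat\phi_{J,t}(z_{J,t})$.

## 4 Progress in one epoch

We begin with facts about log-concave densities. A real log-concave random variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbf{Prob}(Y\ge0)\ge1/e$ and $\mathbf{Prob}(|Y|>a)\le e^{1-a}$ [23, Section 5]. Marginals of log-concave densities are log-concave.

**Lemma 1.** Let $\pi\propto e^{-U}$ on $2B$, where $U$ is continuous and convex with minimum $0$. Let $z$ and $\Sigma$ be its mean and covariance, and let $\pi'$ be another density on $2B$, with mean $z'$ and covariance $\Sigma'$.

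(a) A half-space containing a point of $z+2Q(\Sigma)$ has $\pi$-measure at least $1/e-1/10$.

(b) $\int U\,d\pi\le d$.

(c) $\|\Sigma^{-1/2}(z'-z)\|\le4+2\,\mathrm{KL}(\pi'\|\pi)$.

(d) If $\pi'$ is log-concave, and $\Sigma'\not\preceq256\Sigma$ or $z'-z\notin Q(\Sigma)$, then $\mathrm{Hel}^2(\pi,\pi')\ge c_0/d$.

*Proof.* Throughout, $Y$ is an affine function with mean $0$ and variance $1$ under $\pi$.

(a) The half-space contains $\{Y\ge1/10\}$ for some such $Y$.

(b) Translate a minimizer of $U$ to the origin, and extend $U$ by $+\infty$. By convexity, $a^d\int e^{-aU(u)}du=\int e^{-aU(v/a)}dv$ is nondecreasing in $a>0$. Take the logarithmic derivative at $a=1$.

(c) The tail bound gives $\int e^{Y/2}d\pi\le1+e<e^2$. The variational inequality for relative entropy yields $\frac12\int Y\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+2$. Maximize over $Y$.

(d) If $\Sigma'\not\preceq256\Sigma$, some $Y$ has standard deviation above $16$ under $\pi'$. The event $\{|Y|\le2\}$ then has probability at least $3/4$ under $\pi$ and at most $1/4$ under $\pi'$. Hence $\mathrm{Hel}^2\ge1/8$.

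Otherwise, some $Y$ has mean $\mu>1/(20\sqrt d)$ and variance at most $256$ under $\pi'$. By the Cauchy–Schwarz inequality,

$$\mu^2=\Big(\int Y(\pi'-\pi)\Big)^2\le2\,\mathrm{Hel}^2\int Y^2(\pi+\pi')\le2(257+\mu^2)\,\mathrm{Hel}^2 .$$

This gives $\mathrm{Hel}^2\ge c_0/d$. ∎

We measure how far an element is from being affine on $y_J+S_J$ by

$$e_J:=\max_{v\in S_J}\tfrac12\big[\phi_J(y_J+v)+\phi_J(y_J-v)\big]-\phi_J(y_J)\ \ge0 .$$

These numbers are used only in the analysis. The next lemma bounds the cost of moving the anchor towards a point at which the model is unverified.

**Lemma 2.** Let $v\in B$ satisfy $\|v-y_J\|\le1$. For $\lambda\in[0,1]$, put $u=(1-\lambda)y_J+\lambda v$ and

$$E=\phi_J(u)-(1-\lambda)\phi_J(y_J)-\lambda\hat\phi_{J,0}(v).$$

Then (a) $E\le8\lambda^{p+1}$, and (b) $E\le2e_J$ if $u-y_J\in S_J$.

*Proof.* (a) Let $l$ be the tangent of $\phi_J$ at $u$, so that $\phi_J(u)=(1-\lambda)l(y_J)+\lambda l(v)$. We have $l(y_J)\le\phi_J(y_J)$ and $l(v)\le c_u(v)+8\lambda^p\le\hat\phi_{J,0}(v)+8\lambda^p$.

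(b) The tangent $l=c_{y_J}$ at $y_J$ is part of the model, and

$$\phi_J(u)\le2\phi_J(y_J)+2e_J-l(2y_J-u)=(1-\lambda)\phi_J(y_J)+\lambda l(v)+2e_J.\qquad∎$$

Write $r_J(x)=\min\{R,\|x_J-y_J\|_{S_J}\}$ and $r_{J,t}=r_J(z_t)$.

**Lemma 3.** Every feasible pair $(x,\pi)$ in (4) satisfies

$$\mathcal M_t(x,\pi)\ge V_t+\sum_Jw_J\Big[\delta_{J,t}\mathrm{KL}(\pi_J\|\pi_{J,t})+\frac\gamma{2R}\big(r_J(x)-r_{J,t}\big)^2\Big].$$

*Proof.* Let $g_J=\nabla\ell_{J,t}$. By (5), the sum of the first two bracketed terms of (4) equals its value at $\pi_{J,t}$ plus

$$\langle g_J,x_J-z_{J,t}\rangle+\delta_{J,t}\mathrm{KL}(\pi_J\|\pi_{J,t}).$$

Put $\rho_J=\|x_J-y_J\|_{S_J}$ and $\rho'_J=\|z_{J,t}-y_J\|_{S_J}$. As $h$ is convex with a $(1/R)$-Lipschitz derivative,

$$h(\rho_J)\ge h(\rho_J')+h'(\rho'_J)(\rho_J-\rho'_J)+\tfrac R2\big(h'(\rho_J)-h'(\rho'_J)\big)^2 .$$

The last term is $(r_J(x)-r_{J,t})^2/(2R)$.

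Finally, eliminate the densities from (4) and treat the $\rho_J$ as variables subject to $\rho_J\ge\|x_J-y_J\|_{S_J}$. The resulting convex problem is equivalent to (4), and its objective is $\Omega$ plus a differentiable function. Its optimality condition is

$$\Omega(x)-\Omega(z_t)+\sum_Jw_J\big[\langle g_J,x_J-z_{J,t}\rangle+\gamma h'(\rho'_J)(\rho_J-\rho'_J)\big]\ge0 .$$

Combining the three displays proves the claim. ∎

We shall show that the following invariants hold whenever Step 2 is reached.

- **(I1)** $y,x^*\in X$ and $\sum_Jw_J\|x^*_J-y_J\|_{S_J}\le K$.
- **(I2)** $F(y)+\sum_Jw_Je_J\le F^*+G$.
- **(I3)** $\hat F\ge F^*-G$ on $X$.

They hold initially, because $0\le\phi_J\le\Lambda$ on $2B$ and $\min\Omega\le F^*\le\min\Omega+\Lambda$. For the rest of this section, fix an epoch that starts with (I1)–(I3). Then $G>\epsilon$, and Step 3 keeps both $y$ and $x^*$ in $X$.

Let $\bar\delta_J$ be the value of $\delta_J$ at the end of the epoch, and put $\bar\delta=\sum_Jw_J\bar\delta_J$. For $x\in X$, let $\pi^x_J$ be uniform on $x_J+\iota B$, where $\iota=\eta\epsilon/\Lambda$.

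By convexity, $\int\hat\phi_{J,t}\,d\pi_J^x\le\hat\phi_{J,t}(x_J)+\iota\Lambda$. Moreover, $\mathrm{KL}(\pi^x_J\|\upsilon)=d\log(2/\iota)\le H$. By Step 3 and $h(r)\le|r|$, the Huber terms sum to at most $\gamma K=\eta G$. Hence

$$\mathcal M_t(x,\pi^x)\le\hat F_t(x)+2\eta G+H\bar\delta\qquad(x\in X).\tag{8}$$

In the other direction, Jensen's inequality and (I3) give

$$V_t\ge\hat F_t(z_t)\ge F^*-G.\tag{9}$$

Call $J$ *exceptional* if $\|z_{J,t}-y_J\|_{S_J}>R$ for some $t$ in the epoch. The next lemma shows that the doublings cost little and that exceptional elements are rare.

**Lemma 4.** We have

$$H\bar\delta\le2\eta G\qquad\text{and}\qquad\sum_{J\text{ exceptional}}w_J\le\frac{18q^2K}{\eta R}.$$

*Proof.* For $s\le t$, define the nonnegative quantity

$$\Gamma_J[s,t]=\delta_{J,s}\mathrm{Hel}^2(\pi_{J,s},\pi_{J,t})+\int(\hat\phi_{J,t}-\hat\phi_{J,s})\,d\pi_{J,t}+\frac\gamma{2R}(r_{J,t}-r_{J,s})^2 .$$

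Apply Lemma 3 at time $s$ to the solution at time $t$. Since $\delta_{J,t}\ge\delta_{J,s}$, we obtain

$$\sum_Jw_J\Gamma_J[s,t]\le V_t-V_s.$$

Let $\Gamma_J$ be the sum of $\Gamma_J[s,t]$ over all dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,T-1]$. There are at most $q$ different lengths, and the bounds for each length telescope. With $D=V_{T-1}-V_0$, this gives

$$\sum_Jw_J\Gamma_J\le qD.\tag{10}$$

Every subinterval of $[0,T-1]$ with integer endpoints splits into at most $2q$ dyadic intervals.

*Charging the calls.* Let $s<t$ be consecutive calls of $J$. We claim that the dyadic intervals inside $[s,t]$ contribute at least $c_0\delta_{J,s}/(2dq)$ to $\Gamma_J$.

Suppose the call at $s$ succeeded. Then (6) fails at $t$, and Lemma 1(d) gives $\mathrm{Hel}^2(\pi_{J,s},\pi_{J,t})\ge c_0/d$. Split $[s,t]$ into at most $2q$ dyadic intervals. The claim follows from the triangle and Cauchy–Schwarz inequalities, since $\delta_J$ is nondecreasing.

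Suppose it failed at a vertex $v$. The new cut exceeds $\ell_{J,s}+9d\delta_{J,s}$ on a half-space containing $v$. By Lemma 1(b) and Markov's inequality, $\hat\phi_{J,s}\le\ell_{J,s}+8d\delta_{J,s}$ with $\pi_{J,s}$-probability at least $7/8$. By Lemma 1(a), the model therefore rises by at least $\delta_{J,s}$ on a set of $\pi_{J,s}$-measure

$$a\ge1/e-1/10-1/8\ge1/8.$$

If $a'$ is the $\pi_{J,s+1}$-measure of this set, then

$$\Gamma_J[s,s+1]\ge\delta_{J,s}\big[(\sqrt a-\sqrt{a'})^2+a'\big]\ge\delta_{J,s}\,a/2\ge\delta_{J,s}/16 .$$

This proves the claim.

*The doublings.* If $\bar\delta_J>\delta_0$, then $J$ was called $b_0$ times with $\delta_J=\bar\delta_J/2$. At least $b_0-1$ of these calls were followed by another call. Thus, in all cases,

$$\bar\delta_J\le\delta_0+\frac{4dq\,\Gamma_J}{c_0(b_0-1)} .$$

By (10) and the choice of $b_0$, we get $H\bar\delta\le\eta G+\eta D/2$. On the other hand, (8) at $x^*$ and (9) give $D\le(1+2\eta)G+H\bar\delta$. Together these imply $D\le2G$ and $H\bar\delta\le2\eta G$.

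*The exceptional elements.* If $J$ is exceptional, then $r_{J,t}=R$ for some $t$. Splitting $[0,t]$ into dyadic intervals gives

$$R^2\le2r_{J,0}^2+2(r_{J,t}-r_{J,0})^2\le2Rr_{J,0}+8qR\,\Gamma_J/\gamma .$$

Multiply by $w_J/R$ and sum. Since $z_0\in X$, we have $\sum_Jw_Jr_{J,0}\le K$. Therefore

$$R\sum_{J\text{ exceptional}}w_J\le2K+16q^2G/\gamma\le18q^2K/\eta.\qquad∎$$

We can now prove the main technical result.

**Theorem 5 (Halving).** If an epoch starts with (I1)–(I3), then it ends with (I1)–(I3) for $G/2$.

*Proof.* Let $y^+$, $S_J^+$ and $e^+_J$ denote the values after Step 6. By Lemma 4, inequality (8) becomes

$$V_t\le\mathcal M_t(x,\pi^x)\le\hat F_t(x)+4\eta G\qquad(x\in X).\tag{11}$$

*Invariant (I2).* Fix $J$ and let $n_J\le b\le\eta T/R$ be its number of bad times. In the average defining $y^+_J$, merge the anchor with the bad trial points:

$$y_J^+=\theta u+\frac{1-\eta}T\sum_{t\text{ good}}z_{J,t},\qquad u=(1-\lambda)y_J+\lambda\bar z .$$

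Here $\bar z$ is the mean of the bad trial points (or $y_J$ if there are none), and

$$\theta=\eta+(1-\eta)\frac{n_J}T\le2\eta,\qquad\lambda=\frac{(1-\eta)n_J}{\theta T}\le\frac1R .$$

If $J$ is not exceptional, then $u-y_J\in S_J$. Lemma 2 and convexity of the model give

$$\theta\phi_J(u)\le\eta\phi_J(y_J)+\frac{1-\eta}T\sum_{t\text{ bad}}\hat\phi_{J,t}(z_{J,t})+E_J,$$

where $E_J=16\eta R^{-(p+1)}$ if $J$ is exceptional and $E_J=4\eta e_J$ otherwise.

Every $v\in S_J^+$ equals $\frac{1-\eta}T\sum_{t\text{ good}}v_t$ for some $v_t\in Q_{J,t}$. Apply Jensen's inequality at $y_J^+\pm v$ and use (7) at the good times. This yields

$$\phi_J(y_J^+)+e_J^+\le\eta\phi_J(y_J)+\frac{1-\eta}T\sum_{t=0}^{T-1}\hat\phi_{J,t}(z_{J,t})+9d\bar\delta_J+E_J.\tag{12}$$

By (I2), $\sum_Jw_Je_J\le G$. Lemma 4 and the choice of $R$ then give

$$\sum_Jw_JE_J\le4\eta G+\frac{288q^2K}{R^{p+2}}\le5\eta G,\qquad 9d\bar\delta\le H\bar\delta\le2\eta G .$$

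Sum (12) with weights $w_J$. Using convexity of $\Omega$, (9), and $F(y)\le F^*+G$, we find

$$0\le F(y^+)+\sum_Jw_Je_J^+-F^*\le(1-\eta)(V_{T-1}-F^*)+8\eta G.\tag{13}$$

By (11) at $x^*$, the right-hand side is at most $12\eta G\le G/2$.

*Invariant (I3).* Inequality (13) also gives $V_{T-1}\ge F^*-9\eta G$. By (11), $\hat F_{T-1}\ge F^*-13\eta G\ge F^*-G/2$ on $X$. Later cuts preserve this bound.

*Invariant (I1).* By convexity, $y^+\in X$. For $x\in\{x^*,y^+\}$ we have $F(x)\le F^*+G/2$. Lemma 3, (9) and (11) give, for every $t$,

$$\sum_Jw_J\mathrm{KL}(\pi_J^x\|\pi_{J,t})\le2G/\delta_0=64H.\tag{14}$$

Let $v_J=x_J^*-y_J^+$. If $t$ is good with $\delta_{J,t}<\Lambda$, then (6) implies $\|v_J\|_{Q_{J,t}}\le320\sqrt d\,\|\Sigma_{J,t}^{-1/2}v_J\|$. Applying Lemma 1(c) to both $x^*$ and $y^+$, we obtain

$$\|v_J\|_{Q_{J,t}}\le a_{J,t}:=320\sqrt d\,\big[8+2\,\mathrm{KL}(\pi_J^{x^*}\|\pi_{J,t})+2\,\mathrm{KL}(\pi_J^{y^+}\|\pi_{J,t})\big].$$

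This also holds when $\delta_{J,t}\ge\Lambda$, since then $Q_{J,t}=B$ and $\|v_J\|\le1$.

Thus $v_J/a_{J,t}\in Q_{J,t}$ at every good time, and there are at least $(1-\eta)T$ good times. The inequality between harmonic and arithmetic means gives

$$\|v_J\|_{S_J^+}\le\Big(\frac{1-\eta}T\sum_{t\text{ good}}\frac1{a_{J,t}}\Big)^{-1}\le\frac1{(1-\eta)^3T}\sum_{t=0}^{T-1}a_{J,t}.$$

By (14), $\sum_Jw_J\|v_J\|_{S_J^+}\le640\sqrt d\,(8+256H)\le K$. ∎

## 5 Iteration complexity

We return to the original scale, so that $\mathcal L=\log(2d\Lambda M/\epsilon)$. The constants in this section are absolute.

### 5.1 Iterations and work

**Theorem 6.** Under Assumptions 1 and 2, let $0<\epsilon\le M$. Algorithm 1 returns a point $y$ with $F(y)-F^*\le\epsilon$ after

$$O\Big(d^{5/2}\mathcal L^6\,(M/\epsilon)^{1/(p+2)}\Big)$$

iterations. Each element takes part in $O(d^2\mathcal L^5)$ iterations and is evaluated at most $2d$ times in each.

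*Proof.* By Theorem 5 and (I2), the output has the required accuracy. There are $O(\mathcal L)$ epochs. Each has $T+1$ iterations, and any given element takes part in at most $b+1$ of them. The parameters satisfy

$$H=O(d\mathcal L),\quad K=O(d^{3/2}\mathcal L),\quad b=O(d^2\mathcal L^4),\quad R=O\big(d^{1/2}\mathcal L\,(M/\epsilon)^{1/(p+2)}\big),$$

where the last bound uses $p\ge1$. Finally, $T=O(bR)$. ∎

### 5.2 Parallelization speed-up and the cost of distribution

Now let each of $C$ computers own $m/C$ elements and make at most $\tau$ evaluations per iteration. The assignment is fixed before the run.

**Corollary 7.** If the balanced assignment is chosen uniformly at random, the expected number of iterations needed for accuracy $\epsilon$ is

$$O\Big(d^3\mathcal L^5\frac m{C\tau}+\Big(1+\frac{d\log C}\tau\Big)d^{5/2}\mathcal L^6\Big(\frac M\epsilon\Big)^{1/(p+2)}\Big).$$

*Proof.* Algorithm 1 does not depend on the assignment. Consider one of its batches, involving $\nu$ elements, and let $Y_c$ count those owned by computer $c$.

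Exponential moments for sampling without replacement are at most those for sampling with replacement [24]. Hence $\mathbf E\,e^{Y_c}\le e^{2\nu/C}$, and so $\mathbf E\max_cY_c\le2\nu/C+\log C$. The batch takes at most $1+2d\max_cY_c/\tau$ iterations. Sum over the batches and apply Theorem 6. ∎

Up to powers of $d$ and logarithms, the speed-up is therefore linear until $C\tau$ reaches $m(\epsilon/M)^{1/(p+2)}$. The number of elements that share a variable plays no role.

## 6 Lower bounds

The first term of (2) is easily seen to be necessary. Take $f_J(x)=\pm x^{(J)}$ on $[-1,1]^m$, with independent random signs, $L_J=1$ and $D_J=2$. After at most $m/2$ evaluations, the expected error is at least $m/2=M/2^{p+2}$. The second term requires a construction.

**Theorem 8.** Let $p,k,W\ge1$ and $d\ge3$ be integers, and put

$$\beta=\lceil\log_2(4kW)\rceil,\qquad\Delta=\tfrac1{32}\,2^{-2\beta/(d-2)}.$$

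There is a family of problems satisfying Assumptions 1 and 2, with the same known data and $m=O(k^3\beta^5/\Delta^2)$, for which the following holds. Every randomized method making $k$ iterations of at most $W$ evaluations returns, on some member of the family and with probability at least $1/2$, a point $x$ with

$$F(x)-F^*\ge c_p\,\frac{\Delta^{2p+2}}{\beta^{p+3}}\cdot\frac M{k^{p+2}} .$$

Here $c_p>0$ depends only on $p$. Moreover, $\Omega$ is block separable, and every element depends on at most $d$ coordinates from at most two blocks.

*Proof.* The problem encodes a hidden path, and its elements penalize leaving that path. A penalty can be detected only by guessing the state at which it applies.

*States.* The states are the strings $\sigma\in\{0,1\}^\beta$. Each has two outgoing edges, obtained by dropping its first bit and appending a new one. Let $n=(k+1)\beta$ and draw independent uniform bits $\xi_1,\dots,\xi_n$. They define a path $\sigma_0=0,\sigma_1,\dots,\sigma_n$. Let $\sigma'_t$ be $\sigma_t$ with its last bit flipped.

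Choose a prime $P$ between $36\beta n/\Delta$ and twice that number. Let $Z(\sigma)\subset\mathbf F_P^2$ be the graph of the polynomial whose coefficients are the bits of $\sigma$. Each $Z(\sigma)$ has $P$ points, and two different ones share fewer than $\beta$ points.

Put $\varrho=2^{-\beta/(d-2)}$. By comparing volumes, the unit ball of $\mathbf R^{d-2}$ contains $2^\beta$ points $v_\sigma$ at mutual distance at least $\varrho$. Define unit vectors

$$a_\sigma=\tfrac12\big(1,\ v_\sigma,\ \sqrt{3-\|v_\sigma\|^2}\big)\in\mathbf R^d.$$

They are at mutual distance at least $\varrho/2=2\sqrt{2\Delta}$. Hence the open cones $\mathcal C_\sigma=\{u:\langle a_\sigma,u\rangle>(1-\Delta)\|u\|\}$ are pairwise disjoint.

*Penalties.* Fix a convex $C^\infty$ function $\kappa$ that vanishes on $(-\infty,0]$ and satisfies $0\le\kappa'\le1$ and $\kappa(1)=1/2$. Let $\chi(s)=1+\Delta\kappa((s-1+\Delta)/\Delta)$. Writing $u^1$ for the first coordinate of $u$, define

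$$g_\emptyset(u)=\|u\|-2u^1,\qquad g_\sigma(u)=\|u\|\,\chi\Big(\frac{\langle a_\sigma,u\rangle}{\|u\|}\Big)-2u^1,\qquad g_\sigma(0)=0.$$

The function $g_\sigma$ is sublinear. Indeed, its first term is the supremum over $s\in[-1,1]$ of

$$(\chi(s)-s\chi'(s))\|u\|+\chi'(s)\langle a_\sigma,u\rangle,$$

and $\chi(s)-s\chi'(s)\ge0$. We also have

$$|g_\sigma(u)|\le4\|u\|,\qquad g_\sigma(a_\sigma)=\Delta/2,\qquad g_\sigma(a_{\tilde\sigma})=0\quad(\tilde\sigma\ne\sigma).\tag{15}$$

Let $\psi_\sigma=[g_\sigma]_+^{p+1}$ and $\psi_\emptyset=[g_\emptyset]_+^{p+1}$. These functions are convex and positively homogeneous of degree $p+1$. On the unit sphere, the $i$-th derivative of $g_\sigma$ has norm $O_i(\Delta^{1-i})$ for $i\ge1$, uniformly in $d$. By the chain rule and homogeneity, the $p$-th derivative of $\psi_\sigma$ is $O_p(\Delta^{-p})$-Lipschitz. Outside $\mathcal C_\sigma$, the functions $\psi_\sigma$ and $\psi_\emptyset$ agree, together with their derivatives up to order $p$.

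*The problem.* There are $n$ blocks. Block $t$ consists of variables $u_{t,j}\in\mathbf R^d$ and $\zeta_{t,j}\in\mathbf R$ for $j\in\mathbf F_P^2$. To an edge $\sigma\to\tilde\sigma$ we associate the point

$$\zeta_{t,j}=\mathbf 1[j\in Z(\sigma)],\qquad u_{t,j}=\mathbf 1[j\in Z(\tilde\sigma)]\,a_{\tilde\sigma}.$$

The indicator function $\Omega$ restricts each block to the convex hull of these points. For $t=1$, only the two edges leaving $\sigma_0$ are used. The smooth part is

$$\sum_{t=1}^n\sum_j\psi_{\sigma'_t}(u_{t,j})+\sum_{t=1}^{n-1}\sum_j\big[2u^1_{t,j}-\zeta_{t+1,j}\big]_+^{p+1}.$$

Thus $m\le2nP^2=O(k^3\beta^5/\Delta^2)$ and $M=O_p(nP^2\Delta^{-p})$. By (15), the hidden path has value zero, so $F^*=0$.

*A good point reveals the end of the path.* For a feasible $x$, represent each block by a probability distribution on edges, using a rule independent of $\xi$. Let $\mu_t^-$ and $\mu_t^+$ be the laws of the initial and final states of the edge in block $t$. Then

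$$\mu_1^-(\sigma_0)=1,\qquad\mu_t^+(\sigma_t)\ge\mu_t^-(\sigma_{t-1})-\mu_t^+(\sigma'_t).$$

Let $\alpha_t$ be the average of $[g_{\sigma_t'}(u_{t,j})]_+$ over $j\in Z(\sigma'_t)$. For $t<n$, let $\alpha'_t$ be the average of $[2u_{t,j}^1-\zeta_{t+1,j}]_+$ over $j\in Z(\sigma_t)$, and put $\alpha'_n=0$.

In either average, any other state contributes at no more than a fraction $\beta/P$ of the indices. Sublinearity and (15) therefore give

$$\alpha_t\ge\frac\Delta2\mu_t^+(\sigma'_t)-\frac{4\beta}P,\qquad\alpha'_t\ge\mu_t^+(\sigma_t)-\mu_{t+1}^-(\sigma_t)-\frac\beta P\quad(t<n).$$

Summing along the path, we get

$$\mu_n^+(\sigma_n)\ge1-\frac2\Delta\sum_t(\alpha_t+\alpha'_t)-\frac{9\beta n}{\Delta P}.$$

The last fraction is at most $1/4$. If $\mu_n^+(\sigma_n)\le1/2$, it follows that $\sum_t(\alpha_t+\alpha'_t)\ge\Delta/8$. Jensen's inequality then gives

$$F(x)\ge P\sum_t\big(\alpha_t^{p+1}+(\alpha_t')^{p+1}\big)\ge2nP\Big(\frac\Delta{16n}\Big)^{p+1}.\tag{16}$$

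In view of the bounds on $M$, $P$ and $n$, this is the inequality claimed in the theorem.

*The end of the path stays hidden.* Fix the random choices of the method. Consider a reference run in which, during iteration $i$, all penalties in blocks $t>i\beta$ answer as $\psi_\emptyset$.

The queries of iteration $i$ in this run depend only on $\xi_1,\dots,\xi_{(i-1)\beta}$. For $t>i\beta$, the state $\sigma'_t$ is uniform and independent of those bits. Since the cones are disjoint, a query to a penalty of such a block lies in $\mathcal C_{\sigma_t'}$ with probability at most $2^{-\beta}$. The reference run therefore coincides with the true run, except with probability at most $kW2^{-\beta}\le1/4$.

The output of the reference run depends only on $\xi_1,\dots,\xi_{k\beta}$, so it is independent of $\sigma_n$. An infeasible output has infinite error. For a feasible output, at most one state has $\mu_n^+$-mass above $1/2$, and it equals $\sigma_n$ with probability at most $2^{-\beta}\le1/4$.

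Hence (16) holds with probability at least $1/2$. Averaging over the method's random choices and then fixing $\xi$ completes the proof. ∎

Three consequences follow.

1. **Tightness.** Take $W=C\tau$ and $d=\beta+2$, so that $\Delta=1/128$. Adding zero elements extends the construction to any larger $m$. For such $d$, the worst-case number of iterations is thus (2) up to logarithmic factors, provided $\epsilon/M$ is small and $m$ exceeds $(M/\epsilon)^{3/(p+2)}$ by a polylogarithmic factor.

2. **Fixed element size.** Fix a large $d$ and take $W=k^4$, which exceeds $2dm$ for large $k$. The error is at least of order $Mk^{-(p+2)-O(p/d)}$. No exponent above $p+2$ holds for all $d$, even with constants depending arbitrarily on $d$.

3. **The role of $M$.** For $p=1$ and $d=\beta+2$, the smooth part has an $O(1)$-Lipschitz gradient, and the feasible set has squared Euclidean diameter $O(nP)$. By (16), the rate $1/k^2$ remains optimal, up to logarithms, when measured against that diameter. The gain in Theorem 6 is relative to the element-wise diameters, which are the natural scale for box constraints.

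## 7 Conclusions

When the elements are small and can be evaluated separately, partial separability improves the accelerated rate by one power of $k$. The resulting exponent is the best that holds for all element sizes. It is attained while evaluating each element only $\mathrm{poly}(d,\log(1/\epsilon))$ times.

Several questions remain. The lower bound uses large blocks, so a faster rate may be possible when $\Omega$ is separable over single coordinates. We have not determined the exponent for each fixed small $d$, or whether gradients of the sum alone suffice. Finally, the constants are large and the master problem involves $d$-dimensional integrals, so a practical version would need further work.

## Notation glossary

| Symbol | Meaning |
|---|---|
| $m,\ d,\ p$ | number, dimension and smoothness order of the elements |
| $M,\ w_J$ | total smoothness scale, and the share of element $J$ |
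| $C,\ \tau$ | computers, and evaluations per computer per iteration |
| $y,\ S_J,\ e_J$ | anchor, its bodies, and the deviation from affinity on them |
| $G,\ T,\ b$ | error bound, epoch length, and limit on calls per element per epoch |
| $\hat\phi_J,\ \delta_J$ | lower model and entropy weight |
| $z_t,\ \pi_{J,t},\ V_t$ | solution and value of the master problem |
| $K,\ R$ | bound on the mean distance from the anchor, and threshold for exceptional elements |
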